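\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wid}{wid}

\begin{document}
\title{A Short Proof and a Feasible Variant of an Interval Observer
Design Theorem for Partially Unknown Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Khajenejad and Jin, which states that
their interval observer for partially unknown systems is input-to-state
stable (ISS) and $\mathcal H_\infty$-optimal whenever a certain
semi-definite program (SDP) is feasible. We prove the theorem by
evaluating one quadratic form at one vector. The calculation shows that
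the theorem is vacuous: the SDP is infeasible as soon as one state has
unknown dynamics. We then analyze the observer itself, assuming that its
learned model is valid and that its intervals stay where the Jacobian
bounds hold. No gain can shrink the initial interval of the unknown
input. However, if the width of the learned model is counted as an input,
a modified SDP certifies ISS and an $\ell_2$-gain bound, and it determines
the best gain of the associated comparison system exactly. An example
shows that the modified SDP can be feasible.
\end{abstract}

\section{Introduction}
An interval observer returns a box that is guaranteed to contain the state
of an uncertain system. Such a guarantee is useful for monitoring and safe
control only if the box stays small. When part of the dynamics is learned
from the observer's own output, the estimation error and the model error
feed each other. It is therefore important to have stability certificates
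whose content is easy to check.

\emph{Literature review.}
Interval observers have been developed for biological
models~\cite{gouze}, nonlinear time-varying systems~\cite{efimov} and
systems with bounded Jacobians~\cite{ksy}. For the last class, gains can be
synthesized under $\mathcal H_\infty$ criteria~\cite{ky,pky}. Unknown
Lipschitz maps, in turn, can be bracketed from data~\cite{milanese,jky},
and the two techniques were combined in~\cite{kjy}.

Khajenejad and Jin~\cite{kj} added gain synthesis to this combination.
Their main result is \cite[Theorem~1]{kj}, and theirs is the only proof of
it that we know. It derives the error dynamics, bounds the width of the
learned model, passes to a nonlinear comparison system, and appeals to a
stability criterion attributed to~\cite{oliveira}. It then applies a Schur
complement and a splitting of absolute values from~\cite{pky}.

Our tools come from the theory of positive systems, where stability and
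$\ell_2$-gain are characterized by diagonal quadratic
forms~\cite{tl,rantzer}, and where scaled robustness tests are
exact~\cite{cs}. Our converse result adapts the separation argument used in
that literature, in particular in \cite[Theorem~8]{cs}. Its main step,
replacing a positive semi-definite matrix by the square roots of its
diagonal entries, appears in~\cite{kim}; see also
\cite[Proposition~13]{rantzer}. We also use the classical
S-procedure~\cite{boyd}.

\emph{Contributions.}
First, we prove \cite[Theorem~1]{kj} with none of the steps listed above
(Theorem~\ref{thm:main}). The comparison matrix encoded in the SDP is
nonnegative and has a diagonal entry of at least one for each unknown
input. This alone violates the matrix inequality, so the theorem holds
\emph{because its hypothesis is never satisfied}. The proof can be read
independently of all other results here.

The rest of the paper supplies a usable replacement, under two conditions
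on which the analysis in~\cite{kj} also relies
(Assumption~\ref{ass:run}). We show that the observer never forgets the
initial uncertainty in the unknown input (Proposition~\ref{prop:floor}), so
changing the SDP alone cannot give ISS with respect to the noise. We then
count the width of the learned model as an input and prove a non-vacuous
design theorem for the same observer (Theorem~\ref{thm:new}). Its
optimality statement concerns the comparison system, and we do not claim
optimality for the exact error dynamics.

\section{Preliminaries}
\emph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_Q^2=v^\top Qv$, and
$(v_1,\dots,v_r)$ for a stacked column vector. Inequalities and absolute
values are entrywise, while $\succ$ and $\succeq$ refer to definiteness.
For a matrix $M$, let $M^\oplus=\max(M,0)$ and $M^\ominus=M^\oplus-M$.
Inside an optimization program, $\langle Y\rangle$ stands for
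$Y^{\rm p}+Y^{\rm n}$, where $Y^{\rm p},Y^{\rm n}\ge0$ are decision
variables subject to $Y^{\rm p}-Y^{\rm n}=Y$. Thus
$\langle Y\rangle\ge|Y|$, with equality when $Y^{\rm p}=Y^\oplus$ and
$Y^{\rm n}=Y^\ominus$.

\begin{defn}[Box Arithmetic]
A box $Z=[\underline z,\overline z]$ has width
$\wid Z=\overline z-\underline z$. Boxes are added by adding their
endpoints. For a continuous map $q$, the smallest box containing $q(Z)$ is
denoted by $[q](Z)$. For a matrix $M$, this box is
\[
M\cdot Z=[M^\oplus\underline z-M^\ominus\overline z,\;
          M^\oplus\overline z-M^\ominus\underline z],
\qquad \wid(M\cdot Z)=|M|\wid Z .
\]
\end{defn}

A differentiable map is \emph{Jacobian sign-stable} (JSS) if no entry of
its Jacobian changes sign.

\begin{prop}[JSS Enclosures, cf.~\cite{ksy}]\label{prop:jss}
Let $q$ be JSS on a box $Z$, with
$\underline J_q\le J_q\le\overline J_q$. Then each component of $q$ attains
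its extrema at corners of $Z$, and $\wid[q](Z)\le F_q\wid Z$, where
$F_q=\overline J_q^{\,\oplus}+\underline J_q^{\ominus}\ge0$.
\end{prop}
\begin{proof}
Each component is monotone in each variable, which gives the first claim.
The second follows from $|J_q|\le F_q$ and the mean value theorem.
\end{proof}
These corner values are the values of the tight decomposition functions
used in~\cite{kj}.

\section{Problem Formulation}
\noindent\textbf{\emph{System Assumptions.}}
The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=f(z_k)+Ww_k,\qquad d_{k+1}=h(z_k),\qquad y_k=g(z_k)+Vv_k,
\end{equation}
with augmented state $z_k=(x_k,d_k)\in\mathcal Z\subseteq\mathbb R^{n+p}$.
It is partially unknown: the input $d_k$ has dimension $p\ge1$, and the map
$h$ is not available to the observer.

\begin{assumption}\label{ass:noise}
The outputs $y_k$ are measured, and boxes $Z_0\ni z_0$,
$\mathcal W\ni w_k$ and $\mathcal V\ni v_k$ are given.
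\end{assumption}

\begin{assumption}\label{ass:maps}
The maps $f,g$ are known and differentiable, with known Jacobian bounds on
$\mathcal Z$. Each component $h_j$ has a known Lipschitz constant
$\kappa^h_j$.
\end{assumption}

Put $\delta=(\wid\mathcal W,\wid\mathcal V)$,
$\kappa^h=(\kappa_1^h,\dots,\kappa_p^h)$ and $\kappa=\|\kappa^h\|$. Write
$f(z)=Az+\phi(z)$ and $g(z)=Cz+\psi(z)$, where each entry of $A$ and $C$ is
one of the two corresponding Jacobian bounds. Then $\phi$ and $\psi$ are
JSS.

\begin{defn}[Correctness, Stability \& Optimality]
A recursion generating boxes $Z_k$ is a \emph{correct framer} if
$z_k\in Z_k$ for all $k$. Its error is $\varepsilon_k=\wid Z_k$. It is
\emph{ISS} with respect to an input $u$ if
\begin{equation}\label{eq:iss}
\|\varepsilon_k\|\le\beta(\|\varepsilon_0\|,k)
+\rho\big(\textstyle\sup_s\|u_s\|\big)
\end{equation}
for some $\beta\in\mathcal{KL}$ and $\rho\in\mathcal K$ that do not depend
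on the run. Its \emph{$\mathcal H_\infty$-gain}, or $\ell_2$-gain, is the
least $c\ge0$ such that
$\sum_{k<K}\|\varepsilon_k\|^2\le c^2\sum_{k<K}\|u_k\|^2$ for all $K$
whenever $\varepsilon_0=0$. It is \emph{$\mathcal H_\infty$-optimal} if its
design parameters minimize this gain.
\end{defn}

\begin{problem}\label{prob}
Determine what the SDP of~\cite{kj} certifies about the framer proposed
there, and find a satisfiable condition under which that framer obeys an
ISS estimate and an $\ell_2$-gain bound.
\end{problem}

\section{Interval Observer Analysis \& Gain Synthesis}
We recall the learned model and the framer of~\cite{kj}, and then turn to
the design programs. Readers interested only in the proof of
\cite[Theorem~1]{kj} may go directly to Section~\ref{sec:main}.

\subsection{The Learned Model \& Its Width}
Let $\tilde z_s$ be the midpoint of $Z_s$, and let
$[\underline d_s,\overline d_s]$ consist of the last $p$ components of
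$Z_s$. Fix a window length $T\in\{1,2,\dots,\infty\}$ and slacks
$\eta_k\in\mathbb R^p_{\ge0}$. The model at time $k$ is
\begin{equation}\label{eq:model}
\underline h_k(z)=\max_s\big(\underline d_s-\kappa^h\|z-\tilde z_s\|\big)-\eta_k,
\qquad
\overline h_k(z)=\min_s\big(\overline d_s+\kappa^h\|z-\tilde z_s\|\big)+\eta_k,
\end{equation}
where the extrema are componentwise and range over
$\max(0,k-T+1)\le s\le k$. We call
$\Delta_k=|\overline h_k-\underline h_k|$ the \emph{model width}. With
$r_{k,s}=\max_{z\in Z_k}\|z-\tilde z_s\|$, the explicit formulas in
\cite[(10)--(11)]{kj} define the box
\begin{equation}\label{eq:H}
H_k=\Big[\max_s(\underline d_s-\kappa^hr_{k,s})-\eta_k,\;
         \min_s(\overline d_s+\kappa^hr_{k,s})+\eta_k\Big].
\end{equation}

\begin{assumption}\label{ass:run}
For all $k$, we have $Z_k\subseteq\mathcal Z$ and
$\underline h_k(z_k)\le h(z_k)\le\overline h_k(z_k)$.
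\end{assumption}

The first condition is automatic if $\mathcal Z=\mathbb R^{n+p}$, and it is
implicit in~\cite{kj} wherever Jacobian bounds are applied to $Z_k$. The
second is \cite[(9)]{kj}, which the slack is chosen to ensure.
Theorem~\ref{thm:main} uses neither.

\subsection{The Framer \& Its Error}
Let $\hat A,\hat F,\hat W$ be $A,F_\phi,W$ with $p$ zero rows appended, and
let $E=[\,0_{p\times n}\ \ I_p\,]^\top$. For a gain
$L=[\,L_1^\top\ \ L_2^\top]^\top$, the framer \cite[(12)]{kj} reads
\begin{equation}\label{eq:obs}
Z_{k+1}=(\hat A-LC)\cdot Z_k+\big([\phi](Z_k)\times H_k\big)
+\hat W\cdot\mathcal W+Ly_k+(-L)\cdot[\psi](Z_k)+(-LV)\cdot\mathcal V .
\end{equation}
We may evaluate the model width either at the true state or at the
midpoint. Accordingly, fix one of the pairs
\begin{equation}\label{eq:pairs}
(b,m_k)=\big(2\kappa^h,\Delta_k(z_k)\big)
\qquad\text{or}\qquad
(b,m_k)=\big(\kappa^h,\Delta_k(\tilde z_k)\big),
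\end{equation}
and define $u_k=(\delta,m_k)\ge0$ and
\[
A_L=|\hat A-LC|+\hat F+|L|F_\psi,\qquad
B_L=\big[\,|\hat W|\ \ |LV|\ \ E\,\big],\qquad
N_L=\big[\,A_L\ \ Eb\ \ B_L\,\big]\ge0 .
\]

\begin{lem}[Correctness \& Error Bound]\label{lem:err}
Under Assumptions~\ref{ass:noise}--\ref{ass:run}, for every $L$ the framer
\eqref{eq:obs} is correct and satisfies
\begin{equation}\label{eq:err}
0\le\varepsilon_{k+1}\le A_L\varepsilon_k+Eb\|\varepsilon_k\|+B_Lu_k .
\end{equation}
\end{lem}
\begin{proof}
Suppose $z_k\in Z_k$. Then $r_{k,s}\ge\|z_k-\tilde z_s\|$, so
$h(z_k)\in H_k$ by Assumption~\ref{ass:run}. Each term of the identity
\[
z_{k+1}=(\hat A-LC)z_k+\big(\phi(z_k),h(z_k)\big)+\hat Ww_k
+Ly_k-L\psi(z_k)-LVv_k
\]
belongs to the matching term of \eqref{eq:obs}. Correctness follows by
induction.

For any point $c$, the triangle inequality gives
$r_{k,s}\le\|c-\tilde z_s\|+\max_{z\in Z_k}\|z-c\|$. Hence
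\[
\wid H_k\le\Delta_k(c)+2\kappa^h\max_{z\in Z_k}\|z-c\| .
\]
The maximum is at most $\|\varepsilon_k\|$ for $c=z_k$ and equals
$\|\varepsilon_k\|/2$ for $c=\tilde z_k$. In both cases
$\wid H_k\le b\|\varepsilon_k\|+m_k$. Adding the widths in \eqref{eq:obs}
and using Proposition~\ref{prop:jss} yields \eqref{eq:err}.
\end{proof}

The next result explains why the input must contain more than the noise
widths.

\begin{prop}[Persistence of the Initial Uncertainty]\label{prop:floor}
Under Assumptions~\ref{ass:noise}--\ref{ass:run},
$[\underline d_0,\overline d_0]\subseteq[\underline d_k,\overline d_k]$ for
all $L$, $T$ and $k$. In particular, if $\mathcal Z=\mathbb R^{n+p}$, no
gain makes \eqref{eq:obs} ISS with respect to $\delta$.
\end{prop}
\begin{proof}
If the inclusion holds up to time $k$, then
$[\underline d_0,\overline d_0]\subseteq H_k$ by \eqref{eq:H}. By
\eqref{eq:obs} and correctness, $[\underline d_{k+1},\overline d_{k+1}]$ is
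the sum of $H_k$ and a box containing
$L_2(y_k-Cz_k-\psi(z_k)-Vv_k)=0$. This proves the inclusion at time $k+1$.
Letting $k\to\infty$ in \eqref{eq:iss} with input $\delta$ would now give
$\|\overline d_0-\underline d_0\|\le\rho(\|\delta\|)$, which fails for wide
initial boxes.
\end{proof}

\subsection{The Original Design Theorem}\label{sec:main}
The program \cite[(15)]{kj} minimizes $\gamma$ over scalars
$\alpha,\gamma>0$, a diagonal matrix $Q=\diag(Q_1,Q_2)$, matrices
$\tilde L_1,\tilde L_2$ and the splitting variables,%
\footnote{The list of sign constraints in \cite[(15)]{kj} writes
$\tilde L_{2c}$ for the pair called $L_{2c}$ elsewhere in the program,
namely the pair that splits $\tilde L_2C$. The program has no other
variable to which that constraint could refer.}
subject to
\begin{equation}\label{eq:old}
\mathcal M=\begin{bmatrix}
(1-\kappa^2)Q-\alpha I&0&\Gamma^\top\\
0&\gamma I&\Omega^\top\\
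\Gamma&\Omega&Q
\end{bmatrix}\succ0,
\end{equation}
where
\[
\Gamma=\begin{bmatrix}
\langle Q_1A-\tilde L_1C\rangle+Q_1F_\phi+\langle\tilde L_1\rangle F_\psi\\[2pt]
\langle\tilde L_2C\rangle+\langle\tilde L_2\rangle F_\psi
+Q_2[\,0_{p\times n}\ \ I_p\,]
\end{bmatrix},
\qquad
\Omega=\begin{bmatrix}
Q_1|W|&\langle\tilde L_1V\rangle&0\\[2pt]
0&\langle\tilde L_2V\rangle&Q_2
\end{bmatrix}.
\]
The following statement is \cite[Theorem~1]{kj}, with the last sentence
added.

\begin{thm}[Original Design]\label{thm:main}
Let the partially unknown system \eqref{eq:plant} satisfy
Assumptions~\ref{ass:noise} and~\ref{ass:maps}. If \eqref{eq:old} is
feasible, then the framer \eqref{eq:obs}, with $L_i=Q_i^{-1}\tilde L_i$
taken from an optimal solution, is ISS and $\mathcal H_\infty$-optimal with
gain $\gamma$. In fact, \eqref{eq:old} is never feasible.
\end{thm}
\begin{proof}
Suppose \eqref{eq:old} holds. Let $i=n+1$ and $q=Q_{ii}$, which is positive
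because it is a diagonal entry of $\mathcal M$. The term
$Q_2[\,0\ \ I_p\,]$ contributes $q$ to $\Gamma_{ii}$ and the other terms are
nonnegative, so $\Gamma_{ii}\ge q$. With $\mathbf e_i$ the $i$-th unit
vector and $\zeta=(\mathbf e_i,0,-\mathbf e_i)$, we obtain
\[
0<\zeta^\top\mathcal M\zeta=(2-\kappa^2)q-\alpha-2\Gamma_{ii}
\le-\kappa^2q-\alpha<0 .
\]
This contradiction proves the last sentence, and with it the implication.
\end{proof}

\begin{rem}[Deleting the Identity Block Is Not Enough]\label{rem:delete}
Consider $x_{k+1}=4d_k$, $d_{k+1}=x_k/2$, $y_k=0$, for which $\kappa=1/2$.
Delete $Q_2[\,0\ \ I_p\,]$ from $\Gamma$, and take $Q=\diag(1,24)$,
$\alpha=1/2$, zero gains and $\langle Y\rangle=|Y|$. Then
\[
(1-\kappa^2)Q-\alpha I-\Gamma^\top Q^{-1}\Gamma=\diag(1/4,\,3/2)\succ0,
\]
so the altered inequality holds for large $\gamma$. Yet $z_{k+2}=2z_k$ and
the output carries no information, so every correct framer diverges from an
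initial box of positive width. Thus the factor $1-\kappa^2$ does not in
general account for the Lipschitz term.
\end{rem}

\subsection{Input-to-State Stability via a Modified Program}
In view of Proposition~\ref{prop:floor} and Remark~\ref{rem:delete}, we use
the input $u_k=(\delta,m_k)$ and give the Lipschitz term its own row and
column. The new program minimizes $\gamma$ over $\alpha$, $\gamma$, a
diagonal $Q$, a matrix $\tilde L$ and the splitting variables, subject to
\begin{equation}\label{eq:new}
\begin{gathered}
\begin{bmatrix}D&R^\top\\R&Q\end{bmatrix}\succ0,\qquad
D=\diag(Q-\alpha I,\ \alpha-1,\ \gamma I),\\
R=\Big[\,\langle Q\hat A-\tilde LC\rangle+Q\hat F+\langle\tilde L\rangle F_\psi
\quad\ QEb\quad\ Q|\hat W|\quad\ \langle\tilde LV\rangle\quad\ QE\,\Big].
\end{gathered}
\end{equation}
The comparison system associated with \eqref{eq:err} is
\begin{equation}\label{eq:comp}
e_{k+1}=\Phi_L(e_k)+B_Lu_k,\qquad \Phi_L(e)=A_Le+Eb\|e\|,
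\end{equation}
with arbitrary $e_0\ge0$ and $u_k\ge0$. Let $G(L)$ be its $\ell_2$-gain if
$\Phi_L^k(e)\to0$ for every $e\ge0$, and let $G(L)=\infty$ otherwise.

\begin{thm}[Modified Design]\label{thm:new}
Let Assumptions~\ref{ass:noise}--\ref{ass:run} hold, and fix either pair in
\eqref{eq:pairs}.
\begin{enumerate}
\item[(i)] For any feasible point of \eqref{eq:new}, put
$L=Q^{-1}\tilde L$ and $\bar q=\max_iQ_{ii}$. Then $\bar q>1$, and the
framer \eqref{eq:obs} satisfies, for all $K\ge1$,
\begin{align}
\|\varepsilon_K\|^2&\le\bar q\,(1-1/\bar q)^K\|\varepsilon_0\|^2
+\gamma\bar q\max_{k<K}\|u_k\|^2,\label{eq:issbound}\\
\sum_{k<K}\|\varepsilon_k\|^2&\le\|\varepsilon_0\|_Q^2
+\gamma\sum_{k<K}\|u_k\|^2.\label{eq:gainbound}
\end{align}
Hence it is ISS with respect to $u$, with $\mathcal H_\infty$-gain at most
$\sqrt\gamma$.
\item[(ii)] The infimum of $\sqrt\gamma$ subject to \eqref{eq:new} equals
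$\inf_LG(L)$, where $\inf\emptyset=\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Since $D\succ0$, we have $Q\succ\alpha I\succ I$. As $Q$ is positive and
diagonal, $R\ge QN_L$. With
$\xi=(\varepsilon_k,\|\varepsilon_k\|,u_k)\ge0$, inequality \eqref{eq:err}
therefore gives $0\le\varepsilon_{k+1}\le Q^{-1}R\xi$. A Schur complement in
\eqref{eq:new} gives $R^\top Q^{-1}R\prec D$, so
\[
\|\varepsilon_{k+1}\|_Q^2\le\xi^\top R^\top Q^{-1}R\,\xi\le\xi^\top D\xi
=\|\varepsilon_k\|_Q^2-\|\varepsilon_k\|^2+\gamma\|u_k\|^2 .
\]
Summing proves \eqref{eq:gainbound}. Iterating, and using
$\|\varepsilon\|^2\le\|\varepsilon\|_Q^2\le\bar q\|\varepsilon\|^2$, proves
\eqref{eq:issbound}.

(ii) The argument for (i) also applies to \eqref{eq:comp}, so every feasible
point has $G(L)\le\sqrt\gamma$. Conversely, fix $L$ and $\gamma>G(L)^2$, and
write $N=N_L$ and $\Phi=\Phi_L$. Consider the convex cone of matrices
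\[
N^\top QN-\diag\big(Q-(\sigma+\tau)I,\ \tau,\ \sigma\gamma I\big),
\qquad Q\ge0\text{ diagonal},\quad\sigma,\tau\ge0 .
\]
If one of them is negative definite, then $\sigma,\tau>0$ and $Q\succ0$.
After scaling to $\sigma=1$, the choices $\alpha=1+\tau$, $\tilde L=QL$ and
$\langle Y\rangle=|Y|$ give $R=QN$ and satisfy \eqref{eq:new}, as required.

Suppose instead that none is negative definite. Separating the cone from
the open cone of negative definite matrices gives a nonzero $X\succeq0$
with $\tr(XM)\ge0$ for every $M$ in the cone. Let $X_1,X_2,X_3$ be the
diagonal blocks of $X$ that correspond to those of $D$. The coefficients of
$Q_{ii}$, $\tau$ and $\sigma$ must be nonnegative, that is,
\[
(NXN^\top)_{ii}\ge X_{ii}\quad(i\le n+p),\qquad
\tr X_1\ge X_2,\qquad \tr X_1\ge\gamma\tr X_3 .
\]
Define $\xi=(a,t,\nu)$ by $\xi_i=\sqrt{X_{ii}}$. Since
$X\le\xi\xi^\top$ entrywise and $N\ge0$, we get
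\[
a\le N\xi,\qquad t\le\|a\|,\qquad\gamma\|\nu\|^2\le\|a\|^2 .
\]
Thus $a\le\Phi(a)+B_L\nu$, and $a\ne0$ because $X\neq0$.

Let $e_k$ solve \eqref{eq:comp} with $e_0=0$ and $u_k\equiv\nu$. The map
$\Phi$ is monotone and subadditive on nonnegative vectors, so induction
gives $a\le\Phi^k(a)+e_k$. Since $\Phi^k(a)\to0$, it follows that
\[
\|a\|^2\le\liminf_{K\to\infty}\frac1K\sum_{k<K}\|e_k\|^2
\le G(L)^2\|\nu\|^2\le\frac{G(L)^2}{\gamma}\|a\|^2<\|a\|^2,
\]
a contradiction.
\end{proof}

\begin{rem}[Size of the Model Input]\label{rem:input}
The signal $m_k$ depends on the boxes computed so far, and
\eqref{eq:issbound} gives bounded errors only when $m_k$ is bounded. For
$T=\infty$ and the first pair in \eqref{eq:pairs}, the term $s=0$ in
\eqref{eq:model} gives
\[
m_k\le\overline d_0-\underline d_0+2\kappa^h\|z_k-\tilde z_0\|+2\eta_k ,
\]
so a bounded trajectory and bounded slacks suffice. The proofs of
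Lemma~\ref{lem:err} and Theorem~\ref{thm:new} also apply unchanged if the
data $(\tilde z_s,\underline d_s,\overline d_s)$ are replaced by finitely
many exact samples $(c_s,h(c_s),h(c_s))$, with $\eta_k=0$. For the first
pair we then have $m_k\le2\kappa^h\min_s\|z_k-c_s\|$, a bound that does not
involve the observer.
\end{rem}

\begin{rem}[Fully Known Systems]
The case $p=0$ lies outside the partially unknown setting, but
Theorem~\ref{thm:new} and its proof cover it. There $\kappa=0$, and a
feasible point of \eqref{eq:old} becomes feasible for \eqref{eq:new} after
dividing all variables by $\alpha$ and then raising $\alpha$ slightly above
one. It therefore certifies ISS and the gain bound $\sqrt{\gamma/\alpha}$,
in the original variables. Some normalization is necessary, since
\eqref{eq:old} is invariant under positive scaling and so has no minimizer.
\end{rem}

\section{Illustrative Example}
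Let $n=p=1$, $\mathcal Z=\mathbb R^2$ and
\[
x_{k+1}=\tfrac12x_k+\tfrac14d_k+w_k,\qquad d_{k+1}=h(x_k,d_k),\qquad
y_k=x_k+v_k,
\]
where $h$ is any map with Lipschitz constant $1/8$. Program \eqref{eq:old}
is infeasible by Theorem~\ref{thm:main}. In \eqref{eq:new}, use the first
pair in \eqref{eq:pairs}, so that $b=1/4$. Take $L=(1/2,0)$, $Q=3I$,
$\alpha=2$, $\gamma=5$ and $R=QN_L$. Then
\[
N_L=\begin{bmatrix}0&\frac14&0&1&\frac12&0\\[2pt]
0&0&\frac14&0&0&1\end{bmatrix},\qquad D=\diag(1,1,1,5,5,5),
\]
and \eqref{eq:new} holds because
$3N_LD^{-1}N_L^\top=\diag(15/16,\,63/80)\prec I$. For slacks satisfying
Assumption~\ref{ass:run}, Theorem~\ref{thm:new} gives
\[
\|\varepsilon_K\|^2\le3\,(2/3)^K\|\varepsilon_0\|^2
+15\max_{k<K}\|u_k\|^2 .
\]
The map $(f,h)$ has Lipschitz constant at most $\sqrt{21}/8<1$, so all
trajectories are bounded. By Remark~\ref{rem:input}, the error is bounded
when $T=\infty$ and the slacks are bounded.

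Theorem~\ref{thm:main} also applies to the predator--prey example
of~\cite{kj}. The gains reported there cannot come from an exactly feasible
point of \eqref{eq:old}. This does not affect the enclosure property, which
holds for arbitrary gains under the assumptions of Lemma~\ref{lem:err}.

\section{Conclusion \& Future Work}
The design theorem of~\cite{kj} was proved with a single test vector, which
showed that its SDP is infeasible for every partially unknown system. For
valid learned models and boxes within the domain of the Jacobian bounds,
the framer was shown to retain its initial uncertainty in the unknown
input. Under the same conditions, a modified SDP was shown to certify ISS
with respect to the noise and model widths, and to be exact for the
comparison system. A natural next step is to correct the interval for
$d_{k+1}$ with the measurement $y_{k+1}$, since
Proposition~\ref{prop:floor} does not apply to such an update.

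\begin{thebibliography}{99}
\bibitem{kj} M.~Khajenejad and Z.~Jin. Computationally efficient state and
model estimation via interval observers for partially unknown systems.
arXiv:2504.09784, 2025.

\bibitem{gouze} J.-L. Gouz\'e, A.~Rapaport, and M.~Z. Hadj-Sadok. Interval
observers for uncertain biological systems. \emph{Ecological Modelling},
133(1--2), 2000.

\bibitem{efimov} D.~Efimov, T.~Ra\"issi, S.~Chebotarev, and A.~Zolghadri.
Interval state observer for nonlinear time varying systems.
\emph{Automatica}, 49(1):200--205, 2013.

\bibitem{ksy} M.~Khajenejad, F.~Shoaib, and S.~Z. Yong. Interval observer
synthesis for locally Lipschitz nonlinear dynamical systems via
mixed-monotone decompositions. arXiv:2202.11689, 2022.

\bibitem{ky} M.~Khajenejad and S.~Z. Yong. $\mathcal H_\infty$-optimal
interval observer synthesis for uncertain nonlinear dynamical systems via
mixed-monotone decompositions. arXiv:2203.07430, 2022.

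\bibitem{pky} T.~Pati, M.~Khajenejad, and S.~Z. Yong. Computationally
efficient $L_1$ and $\mathcal H_\infty$ optimal interval observer design. In
\emph{European Control Conference}, 2025.

\bibitem{milanese} M.~Milanese and C.~Novara. Set membership identification
of nonlinear systems. \emph{Automatica}, 40(6):957--975, 2004.

\bibitem{jky} Z.~Jin, M.~Khajenejad, and S.~Z. Yong. Data-driven model
invalidation for unknown Lipschitz continuous systems via abstraction. In
\emph{American Control Conference}, 2020.

\bibitem{kjy} M.~Khajenejad, Z.~Jin, and S.~Z. Yong. Interval observers for
simultaneous state and model estimation of partially known nonlinear
systems. arXiv:2004.03665, 2020.

\bibitem{oliveira} M.~C. de~Oliveira, J.~C. Geromel, and J.~Bernussou.
Extended $H_2$ and $H_\infty$ norm characterizations and controller
parametrizations for discrete-time systems. \emph{International Journal of
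Control}, 75(9):666--679, 2002.

\bibitem{tl} T.~Tanaka and C.~Langbort. The bounded real lemma for
internally positive systems and H-infinity structured static state feedback.
\emph{IEEE Transactions on Automatic Control}, 56(9):2218--2223, 2011.

\bibitem{rantzer} A.~Rantzer. Distributed control of positive systems.
arXiv:1203.0047, 2012.

\bibitem{cs} M.~Colombino and R.~S. Smith. A convex characterization of
robust stability for positive and positively dominated linear systems.
arXiv:1508.04983, 2015.

\bibitem{kim} S.~Kim and M.~Kojima. Exact solutions of some nonconvex
quadratic optimization problems via SDP and SOCP relaxations.
\emph{Computational Optimization and Applications}, 26(2):143--154, 2003.

\bibitem{boyd} S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan.
\emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\end{thebibliography}
\end{document}
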